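\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Cn}{\mathbf{C}_n}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{The error floor of compressive covariance estimation\\ with a finite library of sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample covariance matrix of arbitrary data in $\RR^p$ can be estimated without bias from $m$ linear measurements per sample, if a fresh random sensing matrix is drawn for every sample. This paper determines what remains possible when the device stores only $K$ Gaussian matrices and reuses them. Put $b=Km/p$ and $j=\lfloor\log p/\log K\rfloor$. For $p/m\lesssim K\lesssim p^2/m^2$ and data in the unit ball, the least worst-case spectral error with unlimited samples is
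\[
b^{-j}\min\bigl\{1,\sqrt{K^j/(bm)}\bigr\}.
\]
This holds up to a factor $C^{j+1}$, which is a constant whenever $K$ is a fixed power of $p$. The lower bound applies to the bias of every estimator at every sample size, and a semidefinite program attains the upper bound. The floor can be polynomially higher than a count of linear equations suggests. For $m=p^{3/4}$ and $K$ a large constant times $p^{1/4}$, the count suggests $p^{-3/8}$, but the floor is a constant.
\end{abstract}

\section{Introduction}\label{intro}

Sensors with little memory or power often record only a few linear measurements of each data sample. Such measurements do not determine the samples, but they can determine their second-order statistics. Pourkamali-Anaraki~\cite{PA} gave an unbiased estimator of the sample covariance matrix for sensing matrices with i.i.d.\ entries, with no assumption on the data. Azizyan, Krishnamurthy and Singh~\cite{AKS} obtained convergence rates for uniformly random projections.

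Both works use a new sensing matrix for each sample. A device with fixed masks or a small memory must instead choose from a stored library of $K$ matrices of size $p\times m$. If $K<p/m$, some direction is never measured. Exact recovery needs about $p^2/m^2$ matrices, since each gives about $m^2$ linear equations for the covariance matrix. In this paper, we ask how much accuracy is possible between these two sizes.

With $Km^2$ unstructured random equations, the error would be at most of order $\sqrt{p/(Km^2)}$. We show that a Gaussian library achieves this when $K>p$. For smaller libraries the error follows a different law, which changes form each time $K$ crosses one of the values $p,p^{1/2},p^{1/3},\ldots$.

Our contributions are: (i) a lower bound on the bias of every estimator, for Gaussian and Rademacher libraries, even if the matrix for each sample is selected adaptively; (ii) a single-pass estimator that matches this bound for Gaussian libraries; and (iii) a restricted isometry property in nuclear norm, which holds although the library can hide a large eigenvalue.

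Section~\ref{prelim} sets up the problem and reviews earlier work. Section~\ref{floor} describes the floor and the estimator, and Section~\ref{theory} contains the theorem and its proof. Section~\ref{examples} works out three regimes.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

The singular values of a matrix $Z$ are $s_1(Z)\ge s_2(Z)\ge\cdots$, extended by zeros. Its spectral, Frobenius and nuclear norms are $\|Z\|_2$, $\|Z\|_F$ and $\|Z\|_*$. We write $\|Z\|_{(r)}=\sum_{l\le r}s_l(Z)$ and $\langle Y,Z\rangle=\tr(Y^TZ)$. A \emph{frame} is a matrix with orthonormal columns. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Problem formulation}

A \emph{library} is a known list $G_1,\ldots,G_K\in\RR^{p\times m}$. The data $x_1,\ldots,x_n$ are arbitrary points of the unit ball of $\RR^p$, and the target is
\[
\Cn=\frac1n\sum_{i=1}^n x_ix_i^T .
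\]
For sample $i$, the device selects an index $k_i$ and records $G_{k_i}^Tx_i$. The selection may be random and may depend on the earlier measurements. Define
\[
\bias_n=\inf\sup_{x_1,\ldots,x_n}\bigl\|\E\Sh-\Cn\bigr\|_2,\qquad
\err_n=\inf\sup_{x_1,\ldots,x_n}\E\bigl\|\Sh-\Cn\bigr\|_2 .
\]
The infima run over all selection rules and all estimators $\Sh$ of finite worst-case error. Clearly $\bias_n\le\err_n$.

As in~\cite{PA}, the guarantee must hold for every data set, and the expectation is over the choices made during acquisition. The library is part of the device. It is drawn once, and the supremum over the data is taken afterwards.

Call a symmetric matrix $\Delta$ \emph{invisible} if $G_k^T\Delta G_k=0$ for all $k$, and let
\[
w=\sup\bigl\{\|\Delta\|_2/\|\Delta\|_*:\ \Delta\ne0\text{ invisible}\bigr\}.
\]
Throughout, $C_0$ is a sufficiently large absolute constant and
\begin{equation}\label{range}
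m\ge C_0,\qquad C_0\,\frac pm\le K\le\frac{p^2}{C_0m^2},\qquad
b:=\frac{Km}{p},\qquad j:=\Bigl\lfloor\frac{\log p}{\log K}\Bigr\rfloor .
\end{equation}

\subsection{Relation to prior work}

The two extreme cases are known. Fresh matrices give zero bias~\cite{PA,AKS}, and a single shared projection is inconsistent~\cite{AKS}. Monsalve et al.~\cite{MREA} proposed an algorithm that divides the data into groups with one sensing matrix per group.

The best bounds on $w$ that we know for the intermediate range come from low-rank recovery. A Gaussian library contains about $Km$ independent rank-one measurements, so \cite{CCG,CZ,KKRT} give $w\le Cb^{-1/2}$. Bounds on Gelfand numbers~\cite{CK,HPV} give $w\ge c/(bm)$. For $Km^2$ unstructured equations one has $w\le C(bm)^{-1/2}$~\cite{CD,KKRT}, but this does not apply to a library. Our theorem closes the gap between the first two bounds and shows that the third can fail by a power of $p$.

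Our methods are closest to work on sparse matrices acting on vectors. The invisible matrix built below is an analogue of the tree vectors of Guruswami, Manohar and Mosheiff~\cite{GMM}. Lemma~\ref{rip} is a nuclear-norm analogue of the $\ell_1$ isometry of expanders~\cite{BGIKS}, and iterating Lemma~\ref{step} resembles the spread boosting of~\cite{GLR}. Expansion of ranks was used for matrix recovery in~\cite{KOH}. The split of each sensing matrix into two halves appears in~\cite{KAS}. The net and block arguments in Lemma~\ref{flat} follow~\cite{RFP,CP}.

\section{The error floor and an estimator that attains it}\label{floor}

\subsection{The floor}

Theorem~\ref{main} shows that $w$, and also $\bias_n$ and $\err_n$ for large $n$, are within a factor $C^{j+1}$ of
\begin{equation}\label{Phi}
\Phi:=b^{-j}\min\Bigl\{1,\sqrt{\frac{K^j}{bm}}\Bigr\}.
\end{equation}
Since $K^{j+1}>p$, we have $b^{-j-1}\le\Phi\le b^{-j}$.

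The following heuristic explains the formula. Let $P_k$ project onto the columns of $G_k$, and let $u$ be a typical unit vector. Through $G_k$, the matrices $uu^T$ and $P_kuu^TP_k$ look the same. Subtracting all $K$ of the latter therefore hides $uu^T$, except that each correction is still seen by the other $K-1$ matrices. The corrections have total rank $K$, nuclear norm about $b$, and Frobenius norm about $b/\sqrt K$. We hide them in the same way, and repeat until the rank is about to pass $p$, which takes $j$ rounds. These rounds cost $b^j$ in nuclear norm. A last, exact correction costs $\sqrt p\,(b/\sqrt K)^{j+1}$. The larger of these two costs is $1/\Phi$.

\subsection{The estimator}\label{est}

Let $q=\lfloor m/2\rfloor$. Let $A_k$ and $B_k$ consist of the first $q$ and the next $q$ columns of $G_k/\sqrt q$. Select the indices $k_i$ independently and uniformly, and accumulate
\[
Y_k=\frac Kn\sum_{i:\,k_i=k}(A_k^Tx_i)(B_k^Tx_i)^T .
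\]
This takes one pass and $O(m^2)$ operations per measured sample, and $\E Y_k=A_k^T\Cn B_k$. The estimate is a solution of the semidefinite program
\begin{equation}\label{sdp}
\Sh\in\operatorname*{arg\,min}_{\Sigma\succeq0,\ \tr\Sigma\le1}\ \sum_{k=1}^K\bigl\|A_k^T\Sigma B_k-Y_k\bigr\|_* .
\end{equation}

\subsection{Sparse libraries}

The very sparse matrices of~\cite{PA} face a simpler obstacle. Their entries are nonzero with probability $1/s$, and $\gamma=m/s<1$. A given matrix touches both of two given coordinates with probability at most $\gamma^2$. Suppose $K\le1/(2\gamma^2)$. Disjoint pairs of coordinates behave independently, so with probability at least $1-2^{-\lfloor p/2\rfloor}$ some pair $a,a'$ is never touched together. Samples $\pm(e_a+e_{a'})/\sqrt2$ and $\pm(e_a-e_{a'})/\sqrt2$ with random signs then give the same measurement laws, so $\bias_n\ge1/2$. We therefore concentrate on dense libraries.

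\section{Theoretical results}\label{theory}

\begin{thm}\label{main}
There are absolute constants $C_0,C$ such that the following hold under~\eqref{range}.
\begin{enumerate}
\item[(a)] If the library has i.i.d.\ standard Gaussian or i.i.d.\ Rademacher entries, then with probability at least $0.98$, for every $n$,
\[
\err_n\ge\bias_n\ge C^{-(j+1)}\,\Phi .
\]
\item[(b)] If the library has i.i.d.\ standard Gaussian entries, then with probability at least $0.98$, for every $n$ and all data in the unit ball, the estimator~\eqref{sdp} satisfies
\[
\E\|\Sh-\Cn\|_2\le C^{j+1}\,\Phi+C\sqrt{Kp/n}.
\]
\item[(c)] Every library has $\bias_n\ge C^{-1}(bm)^{-1/2}$ for every $n$. Hence for $K>p$ the floor of a Gaussian library is optimal among all libraries, up to a constant.
\end{enumerate}
\end{thm}

Below, ``with high probability'' means with probability at least $1-Ce^{-cp}$. Note that \eqref{range} forces $p$ to be large and $K\le p^2$. No constant $c$ or $C$ depends on $C_0$. We use three standard facts; see~\cite{V}.

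\begin{enumerate}
\item[(F1)] A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda t$ with probability at most $e^{-t^2/2}$.
\item[(F2)] For $h\le d$, the singular values of a $d\times h$ standard Gaussian matrix lie within $\sqrt h+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$. A Rademacher matrix has norm at most $C(\sqrt d+\sqrt h+t)$, except with the same probability.
\item[(F3)] For $\eps<1$, a subset of the unit ball of a $D$-dimensional normed space has an $\eps$-net of size at most $(3/\eps)^D$.
\end{enumerate}

Fix a unitarily invariant norm, and consider the $p\times p$ matrices $U\Lambda V^T$ of norm one and rank at most $r$. Applying (F3) to each factor gives a $3\eps$-net of at most $(3/\eps)^{3pr}$ such matrices $\tilde U\tilde\Lambda\tilde V^T$. The approximating frames satisfy $\|U-\tilde U\|_2,\|V-\tilde V\|_2\le\eps$. We call this a \emph{factored net} with parameter $\eps$.

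\subsection{From invisible matrices to bias}

An invisible matrix yields two Gaussian laws that the library cannot distinguish. Truncating them to the unit ball would make them distinguishable for large $n$. We instead apply a differential operator to a compactly supported function, as in the classical construction of ghosts in tomography.

\begin{lem}\label{ghost}
For every library and every $n$, $\bias_n\ge cw$.
\end{lem}

\begin{proof}
Let $\Delta$ be invisible with $\|\Delta\|_*=1$ and nonzero eigenvalues $\lambda_1,\ldots,\lambda_r$. Write $\Delta=LJL^T$, where $J$ is diagonal with entries $J_l=\operatorname{sign}\lambda_l$ and
\[
h(z):=\|Lz\|_2^2=\sum_l|\lambda_l|z_l^2,\qquad z\in\RR^r .
\]
Put $\Box=\sum_lJ_l\partial_l^2$. Let $g_t$ be the density of $N(0,I+tJ)$, and let $\phi=\int_{-1/2}^{1/2}g_t\,dt$. Then $\phi$ is a probability density with $\int h\phi=1$ and $|\partial_l\phi|\le2|z_l|\phi$. The identity $\partial_tg_t=\frac12\Box g_t$ gives $\Box\phi=2(g_{1/2}-g_{-1/2})$, so $\int|\Box\phi|\le4$.

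Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. The function $\psi=\chi(h)\phi$ has compact support, and $\int\psi\ge1/2$ by Markov's inequality. Moreover,
\[
\Box\psi=\chi(h)\Box\phi+4\chi'(h)\sum_l\lambda_lz_l\partial_l\phi
+\Bigl(2\chi'(h)\sum_l\lambda_l+4\chi''(h)\sum_lJ_l\lambda_l^2z_l^2\Bigr)\phi .
\]
The last two terms are bounded in absolute value by $C(1+h)\phi$. Hence $\int|\Box\psi|\le C$.

Let $\nu$ be the signed measure with density $\Box\psi$. Integration by parts shows that it has mass zero and that $\int zz^Td\nu=2J\int\psi$. Its Fourier transform is $-(\xi^TJ\xi)\widehat\psi(\xi)$. This vanishes at every $\xi=L^TG_ky$, because $\Delta$ is invisible. So the image of $\nu$ under each map $z\mapsto G_k^TLz$ is zero.

Normalize the positive and negative parts of $\nu$ to probability measures, and let $\mu_\pm$ be their images under $z\mapsto Lz/2$. These laws are supported in the unit ball and have the same image under every $G_k^T$. Their second-moment matrices differ by $\tau\Delta$, where $\tau=\int\psi/\int|\Box\psi|\ge c$.

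Draw the data i.i.d.\ from $\mu_+$ or from $\mu_-$. By induction on $i$, the indices and measurements have the same joint law in both cases. Thus $\Sh$ has the same mean in both cases, while the means of $\Cn$ differ by $\tau\Delta$. Some data set therefore has bias at least $c\|\Delta\|_2$.
\end{proof}

\subsection{An invisible matrix with a large eigenvalue}

Let $d=\lfloor p/2\rfloor$. Let $F_k$ and $F_k'$ consist of the first $d$ and the next $d$ rows of $G_k/\sqrt d$. Define a map from $K$-tuples of $m\times m$ matrices to $d\times d$ matrices, and its adjoint, by
\[
\M(X_1,\ldots,X_K)=\sum_kF_kX_kF_k'^T,\qquad \M^*(Z)=(F_k^TZF_k')_{k\le K}.
\]
Let $\ell$ be the operator norm of $\M\M^*$ with respect to the nuclear norm. Put $t_i=\tr\,(I-\M^*\M)^{2i}$, so that $t_0=Km^2$.

\begin{lem}\label{tree}
For every library satisfying~\eqref{range} and every integer $i\ge0$,
\[
1/w\le4\bigl[(1+\ell)^i+\sqrt{3t_i/d}\,\bigr].
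\]
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the range of $\M$, and let $\mathcal Q=(I-\M\M^*)^i$. The operators $\M\M^*$ and $\M^*\M$ have the same nonzero eigenvalues. Hence the squared Hilbert--Schmidt norms of $\Pi$ and $\Pi\mathcal Q$ are at most $Km^2$ and $t_i$. By Markov's inequality, one of the $d^2$ matrices $Z_0=e_ae_{a'}^T$ satisfies both
\[
\|\Pi Z_0\|_F^2\le3Km^2/d^2\le\tfrac12,\qquad \|\Pi\mathcal QZ_0\|_F^2\le3t_i/d^2 .
\]
Put $Z=Z_0-\Pi Z_0$. Then $\M^*Z=0$ and $\|Z\|_2\ge\langle Z,Z_0\rangle\ge1/2$. Since $(I-\Pi)\mathcal Q=I-\Pi$, we also have $Z=\mathcal QZ_0-\Pi\mathcal QZ_0$. Therefore
\[
\|Z\|_*\le(1+\ell)^i+\sqrt d\,\|\Pi\mathcal QZ_0\|_F\le(1+\ell)^i+\sqrt{3t_i/d}.
\]
The matrix $\bigl(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\bigr)$, padded with zeros if $p$ is odd, is invisible. It has spectral norm $\|Z\|_2$ and nuclear norm $2\|Z\|_*$.
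\end{proof}

For $i=0$ this is the classical averaging argument for widths. To use it with $i=j$, we compare the whole library with a single Gaussian matrix having about $\sqrt K\,m$ columns.

\begin{lem}\label{moment}
For a Gaussian or Rademacher library, $\E t_j\le Km^2(Cb/\sqrt K)^{2j}$.
\end{lem}

\begin{proof}
We may assume $j\ge1$. Put $\theta=b/\sqrt K=\sqrt K\,m/p$ and $L=2j$. Note that $j\le m$: if $j\ge2$, then $m\ge p/K\ge\sqrt p\ge K^{j/2}\ge j$. Let $\Gamma_h$ be a $d\times h$ matrix with i.i.d.\ $N(0,1/d)$ entries. Integrating the tail in (F2) gives
\begin{equation}\label{wishart}
\E\tr(\Gamma_h^T\Gamma_h-I)^L\le h\,(Ch/d)^{L/2}\qquad(m\le h\le d).
\end{equation}

Consider first the Gaussian case. Let $E_{kl}=F_k^TF_l-\delta_{kl}I$, and define $E'_{kl}$ likewise. The $(k,l)$ block of $\M^*\M-I$ is
\begin{equation}\label{blocks}
E_{kl}\otimes E'_{kl}+\delta_{kl}\,E_{kk}\otimes I+\delta_{kl}\,I\otimes E'_{kk}.
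\end{equation}
By~\eqref{wishart} and $m/p\le\theta^2$, each of the two block-diagonal terms has $\E\tr(\cdot)^L\le Km^2(C\theta)^L$.

Let $\mathcal B$ be the symmetric block matrix $[E_{kl}\otimes E'_{kl}]$. By independence,
\[
\E\tr\mathcal B^L=\sum_{\mathbf k\in[K]^L}\tau(\mathbf k)^2,\qquad
\tau(\mathbf k)=\E\tr(E_{k_1k_2}E_{k_2k_3}\cdots E_{k_Lk_1}).
\]
Expand $\tau(\mathbf k)$ over row indices $i_1,\ldots,i_L\in[d]$ and column indices $a_1,\ldots,a_L\in[m]$. Each term has the form
\begin{equation}\label{term}
\E\prod_{t=1}^L\bigl(f_tf_t'-\E f_tf_t'\bigr),\qquad f_t=(F_{k_t})_{i_ta_t},\quad f'_t=(F_{k_{t+1}})_{i_ta_{t+1}},
\end{equation}
with $t$ read cyclically. By Wick's formula, this is a sum over the pairings $\pi$ of the $2L$ factors in which no $f_t$ is paired with $f_t'$. A pairing contributes $d^{-L}$ if all paired factors have equal indices, and zero otherwise.

Suppose $\pi$ leaves $u(\pi)$ free row indices and $v(\pi)$ free column indices. It imposes the same equalities on the $k_t$ as on the $a_t$. Hence
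\[
\tau(\mathbf k)=\sum_\pi d^{u(\pi)-L}m^{v(\pi)}\,\mathbf 1\{\mathbf k\text{ is compatible with }\pi\}.
\]
At most $K^{\min\{v(\pi),v(\pi')\}}\le K^{(v(\pi)+v(\pi'))/2}$ sequences $\mathbf k$ are compatible with both $\pi$ and $\pi'$. With $h=\lceil\sqrt K\,m\rceil\le d$, this gives
\[
\E\tr\mathcal B^L\le\Bigl(\sum_\pi d^{u(\pi)-L}h^{v(\pi)}\Bigr)^2
=\bigl(\E\tr(\Gamma_h^T\Gamma_h-I)^L\bigr)^2\le Km^2(C\theta)^L .
\]
The equality is the same expansion for a single matrix with $h$ columns. The triangle inequality for the norm $(\E\tr|\cdot|^L)^{1/L}$, applied to~\eqref{blocks}, finishes the Gaussian case.

For Rademacher entries, \eqref{term} vanishes if some $f_t$ and $f'_t$ are the same variable. Otherwise it is the mean of a monomial, which lies between zero and its Gaussian value. All Gaussian terms are nonnegative by Wick's formula. So every $\tau(\mathbf k)$, including $\E\tr E_{kk}^L$, lies between zero and its Gaussian value, and the same bounds hold.
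\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (c)]
Since $Km^2/p=bm$, part (c) follows from Lemma~\ref{ghost} and Lemma~\ref{tree} with $i=0$.

For (a), fact (F2) shows that with high probability $\max_k\|F_k\|_2\le C$ and $\|[F_1\cdots F_K]\|_2^2\le Cb$, and likewise for the $F'_k$. For unit vectors $u,v$, the Cauchy--Schwarz inequality then gives
\[
\|\M\M^*(uv^T)\|_*\le C\sum_k\|F_k^Tu\|_2\|F_k'^Tv\|_2\le Cb .
\]
Thus $\ell\le Cb$. With probability at least $0.99$ we also have $t_j\le100\,\E t_j$. Lemmas~\ref{tree} and~\ref{moment} now give
\[
1/w\le C^{j+1}\bigl(b^j+\sqrt{bm}\,(b/\sqrt K)^j\bigr)\le2C^{j+1}/\Phi,
\]
and Lemma~\ref{ghost} applies.
\end{proof}

\subsection{The matching upper bound}

From now on the library is Gaussian. The matrices $A_k,B_k$ of Section~\ref{est} are independent, of size $p\times q$, with $N(0,1/q)$ entries. Define a seminorm on $p\times p$ matrices by
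\[
\N(Z)=\frac1K\sum_k\|A_k^TZB_k\|_* .
\]
By (F2), with high probability
\begin{equation}\label{norms}
\|[A_1\cdots A_K]\|_2^2\le4K,\qquad\|[B_1\cdots B_K]\|_2^2\le4K,\qquad\max_k\|B_k\|_2^2\le9p/q .
\end{equation}
Applying the Cauchy--Schwarz inequality to each rank-one term of $Z$ then gives
\begin{equation}\label{upperN}
\N(Z)\le4\|Z\|_* .
\end{equation}
We first reverse this inequality for low ranks. Put $\eta=1/264$ and $r_0=\lfloor\eta^2q/18\rfloor$. Then $cm\le r_0\le m$.

\begin{lem}\label{rip}
With high probability, $\N(Z)\ge\frac14\|Z\|_*$ for every $Z$ of rank at most $r_0$.
\end{lem}

\begin{proof}
For a $q\times\rho$ matrix $X$ with $\rho\le r_0$, let $D(X)^2=\sum_{l\le\rho}(s_l(X)-1)^2$. The function $D$ is $1$-Lipschitz in Frobenius norm. For a $p\times\rho$ frame $U$, put
\[
f(U)=\Bigl(\frac1K\sum_kD(A_k^TU)^2\Bigr)^{1/2}.
\]
Since $D(X)\le\|X^TX-I\|_F$, we have $\E f(U)^2\le\rho(\rho+1)/q\le\eta^2\rho/9$. Also, $f(U)$ is $(Kq)^{-1/2}$-Lipschitz in the entries of the library. By (F1), $f(U)\le\frac23\eta\sqrt\rho$ except with probability $e^{-Kq\eta^2\rho/18}$.

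The frames have an $(\eta/6)$-net in spectral norm of size $(18/\eta)^{p\rho}$, and \eqref{norms} gives $|f(U)-f(U')|\le2\|U-U'\|_F$. As $Kq\ge C_0p/3$, a union bound shows that with high probability
\begin{equation}\label{frames}
f(U)\le\eta\sqrt\rho\quad\text{for all $\rho\le r_0$ and all $p\times\rho$ frames $U$.}
\end{equation}
The same holds for the $B_k$.

Now let $Z=U\Lambda V^T$ have singular values $\lambda_1\ge\cdots\ge\lambda_r$, with $r\le r_0$. Put $X_k=A_k^TU$ and take the QR factorization
\[
\begin{pmatrix}X_k\\ \sqrt\eta\,I\end{pmatrix}=\begin{pmatrix}O_k\\ \bar O_k\end{pmatrix}S_k,
\]
where $S_k$ is upper triangular with positive diagonal. Then $S_k=O_k^TX_k+\sqrt\eta\,\bar O_k^T$. So the vectors $y_{kl}=O_k^TX_ke_l-e_l$ satisfy
\[
\|y_{kl}\|_2^2\le2\|S_ke_l-e_l\|_2^2+2\eta .
\]

Fix $k$ and $\rho\le r$. Let $X$ consist of the first $\rho$ columns of $X_k$, and let $S$ be the leading $\rho\times\rho$ block of $S_k$. Then $S^TS=X^TX+\eta I$ has eigenvalues $z_l=s_l(X)^2+\eta$. Using $S_{ll}\ge1+\log S_{ll}$,
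\[
\sum_{l\le\rho}\|S_ke_l-e_l\|_2^2=\|S\|_F^2-2\tr S+\rho\le\sum_{l\le\rho}(z_l-1-\log z_l).
\]
For $z=s^2+\eta$ with $s\ge0$, we have $|\sqrt z-1|\le|s-1|+\eta/2$, and therefore
\[
z-1-\log z\le\frac{(z-1)^2}{z}\le\frac4\eta(\sqrt z-1)^2\le\frac8\eta(s-1)^2+2\eta .
\]
Average over $k$ and apply \eqref{frames} to the first $\rho$ columns of $U$. We obtain
\begin{equation}\label{prefix}
\frac1K\sum_k\sum_{l\le\rho}\|y_{kl}\|_2^2\le22\eta\rho\qquad\text{for every }\rho\le r .
\end{equation}

Define $O'_k$ and $y'_{kl}$ in the same way from $B_k^TV$. Since $O_k$ and $O_k'$ are contractions,
\begin{align*}
\|A_k^TZB_k\|_*&\ge\tr(O_k^TA_k^TZB_kO_k')=\sum_l\lambda_l\langle e_l+y_{kl},e_l+y'_{kl}\rangle\\
&\ge\sum_l\lambda_l\Bigl(\tfrac12-\tfrac32\|y_{kl}\|_2^2-\tfrac32\|y'_{kl}\|_2^2\Bigr).
\end{align*}
The $\lambda_l$ decrease, so summation by parts and \eqref{prefix} give $\N(Z)\ge(\frac12-66\eta)\|Z\|_*=\frac14\|Z\|_*$.
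\end{proof}

The next lemma shows that each round of the heuristic in Section~\ref{floor} is unavoidable.

\begin{lem}\label{step}
With high probability, for every $r\le r_0$ and every $p\times p$ matrix $\Delta$,
\[
\|\Delta\|_{(r)}\le8\N(\Delta)+\frac Cb\max\Bigl\{1,\sqrt{\frac{Kr}p}\Bigr\}\,\|\Delta\|_{(Kr)} .
\]
\end{lem}

\begin{proof}
Take a factored net for rank $r$ in nuclear norm, with parameter $\eps=1/160$. Let $\tilde Z=\tilde U\tilde\Lambda\tilde V^T$ belong to it. Let $W_k,W'_k$ be $q\times r$ frames of leading left and right singular vectors of $A_k^T\tilde ZB_k$, and put
\[
Y=\frac1K\sum_kA_kW_kW_k'^TB_k^T .
\]
Then $\langle Y,\tilde Z\rangle=\N(\tilde Z)$, and $|\langle Y,Z\rangle|\le\N(Z)$ for all $Z$. For any $Z$, write $Z^\perp=(I-\tilde U\tilde U^T)Z(I-\tilde V\tilde V^T)$.

The frames $W_k,W_k'$ depend only on $\tilde U^TA_k$ and $\tilde V^TB_k$. These are independent of $(I-\tilde U\tilde U^T)A_k$ and $(I-\tilde V\tilde V^T)B_k$. So $Y^\perp$ has the law of $(\Gamma\Gamma'^T)^\perp/(Kq)$, where $\Gamma,\Gamma'$ are independent $p\times Kr$ standard Gaussian matrices.

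For fixed $p\times r$ frames $U',V'$, the number $\tr(U'^T\Gamma\Gamma'^TV')$ is a sum of $Kr^2$ independent products of two independent standard Gaussians. By Bernstein's inequality, it exceeds $C(r\sqrt{Kt}+t)$ with probability at most $e^{-t}$. Its maximum over all frames is $\|\Gamma\Gamma'^T\|_{(r)}$, which is at most twice its maximum over $\frac14$-nets in spectral norm. Take $t$ to be a large constant times $pr$. A union bound over these nets, over $\tilde Z$ and over $r$ shows that with high probability every such $Y$ satisfies
\begin{equation}\label{Yperp}
\|Y^\perp\|_{(r)}\le r\zeta,\qquad \zeta:=\frac{C(\sqrt{Krp}+p)}{Kq}\le\frac Cb\max\Bigl\{1,\sqrt{\frac{Kr}p}\Bigr\}.
\end{equation}

Assume \eqref{upperN}, \eqref{Yperp} and the conclusion of Lemma~\ref{rip}. Scale $\Delta$ so that $\|\Delta\|_{(r)}=1$. Write $\Delta=H+T$, where $H=U\Lambda V^T$ contains the $r$ leading singular values, so that $\|T\|_2\le1/r$. Choose $\tilde Z$ in the net to approximate $H$. The matrix $\tilde U^TT=(\tilde U-U)^TT$ has rank at most $r$ and norm at most $\eps/r$. The same is true of $T\tilde V$. Hence
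\[
\|\Delta-\tilde Z-T^\perp\|_*\le\|H-\tilde Z\|_*+\|T-T^\perp\|_*\le5\eps .
\]
The matrix $Y^\perp$ has rank at most $Kr$, and $s_l(Y^\perp)\le\zeta$ for $l\ge r$. By von Neumann's trace inequality,
\[
|\langle Y,T^\perp\rangle|=|\langle Y^\perp,T\rangle|\le r\zeta\|T\|_2+\zeta\sum_{r<l\le Kr}s_l(T)\le\zeta\|\Delta\|_{(Kr)} .
\]
Altogether,
\[
\N(\Delta)\ge\langle Y,\Delta\rangle\ge\tfrac14-20\eps-\zeta\|\Delta\|_{(Kr)}=\tfrac18-\zeta\|\Delta\|_{(Kr)} .\qedhere
\]
\end{proof}

The last round may involve a rank above $r_0$. For it we need a bound on matrices with a flat spectrum.

\begin{lem}\label{flat}
With high probability, every $p\times p$ matrix $T$ satisfies
\[
\sqrt q\,\|T\|_F\le C\bigl(\N(T)+q\|T\|_2+\|T\|_*/\sqrt b\bigr).
\]
\end{lem}

\begin{proof}
Consider the norms $\|T\|_\diamond=\sqrt q\|T\|_F+q\|T\|_2$ and $\N'(T)=\N(T)+q\|T\|_2$. We first show that for fixed $T\neq0$, except with probability $4e^{-Kq^2/128}$,
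\begin{equation}\label{fixedT}
\tfrac18\|T\|_\diamond\le\N'(T)\le3\|T\|_\diamond .
\end{equation}

The singular values $s_l$ of $A_1^TT$ satisfy
\[
\E\sum_l s_l^2=\|T\|_F^2,\qquad \E\sum_l s_l^4=(1+1/q)\|TT^T\|_F^2+\|T\|_F^4/q .
\]
H\"older's inequality therefore gives
\begin{equation}\label{holder}
\E\|A_1^TT\|_*\ge\tfrac12\sqrt q\,\|T\|_F\qquad\text{whenever }q\|T\|_2^2\le\|T\|_F^2 .
\end{equation}
In particular, let $\Gamma$ be a $q\times q$ matrix with i.i.d.\ $N(0,1/q)$ entries. Then $\E\|\Gamma\|_*\ge q/2$, so $\E(\Gamma\Gamma^T)^{1/2}\succeq\frac12I$ by rotation invariance. For nonnegative diagonal $\Lambda$, it follows that
\[
\E\|\Lambda\Gamma\|_*\ge\E\tr\bigl(\Lambda(\Gamma\Gamma^T)^{1/2}\bigr)\ge\tfrac12\tr\Lambda .
\]

Put $N_1=\frac1K\sum_k\|A_k^TT\|_*$ and $N_2=(\frac1K\sum_k\|A_k^TT\|_F^2)^{1/2}$, and condition on the $A_k$. Applying the last display to the singular values of $A_k^TT$ shows that $\N(T)$ has conditional mean at least $N_1/2$. That mean is at most $\sqrt qN_2$ by Cauchy--Schwarz. Also, $\N(T)$ is $N_2/\sqrt{Kq}$-Lipschitz in the remaining library entries. The functions $N_1$ and $N_2$ have Lipschitz constants $\|T\|_2/\sqrt K$ and $\|T\|_2/\sqrt{Kq}$, and $\E N_2\le\|T\|_F$. By (F1), outside an event of the stated probability,
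\[
\tfrac12N_1-\tfrac18\sqrt qN_2\le\N(T)\le\tfrac98\sqrt qN_2,\qquad
N_1\ge\E N_1-q\|T\|_2,\qquad\sqrt qN_2\le\|T\|_\diamond .
\]
This gives the upper bound in~\eqref{fixedT}. The lower bound follows from \eqref{holder} if $q\|T\|_2^2\le\|T\|_F^2$. Otherwise it holds because $q\|T\|_2\ge\frac12\|T\|_\diamond$.

Let $\rho=\lfloor cKq^2/p\rfloor$ with $c$ small, so that $\rho\le p$ and $q/\rho\le C/b$. With high probability, \eqref{fixedT} holds on a factored net for rank $\rho$ and the norm $\|\cdot\|_\diamond$, with $3\eps=1/128$. Let $\Omega$ be the maximum of $\N'$ over matrices of rank at most $\rho$ and $\diamond$-norm one. A matrix of rank at most $2\rho$ is a sum of two matrices of rank at most $\rho$ and no larger $\diamond$-norm. Hence $\Omega\le3+\Omega/64$, so $\Omega\le4$. The corresponding minimum is at least $\frac18-\frac\Omega{64}\ge\frac1{16}$.

Finally, split an arbitrary $T$ as $T_1+T_2+\cdots$, using consecutive groups of $\rho$ singular values. Since $\|T_{i+1}\|_2\le\|T_i\|_*/\rho$,
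\[
R:=\sum_{i\ge2}\|T_i\|_\diamond\le\bigl(\sqrt{q/\rho}+q/\rho\bigr)\|T\|_*\le C\|T\|_*/\sqrt b .
\]
Therefore $\|T\|_\diamond\le16\N'(T_1)+R\le16\N'(T)+65R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Assume \eqref{norms} and the conclusions of Lemmas~\ref{step} and~\ref{flat}. We claim that every $\Delta$ satisfies
\begin{equation}\label{key}
\|\Delta\|_2\le C\N(\Delta)+C^{j+1}\Phi\,\|\Delta\|_* .
\end{equation}
For $i<j$ we have $K^{i+1}\le p$ and $K^i\le m/b\le r_0$. Apply Lemma~\ref{step} at the ranks $1,K,\ldots,K^{j-1}$. Since $C/b\le1/2$, this gives
\begin{equation}\label{iter}
\|\Delta\|_2\le16\N(\Delta)+(C/b)^j\|\Delta\|_{(r)},\qquad r:=K^j .
\end{equation}
There are three cases.

\smallskip\noindent(1) If $r\ge bm$, then $\Phi=b^{-j}$, and \eqref{key} follows from $\|\Delta\|_{(r)}\le\|\Delta\|_*$.

\smallskip\noindent(2) If $r\le r_0$, apply Lemma~\ref{step} once more. As $Kr>p$, it gives
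\[
\|\Delta\|_{(r)}\le8\N(\Delta)+C\sqrt{r/(bm)}\,\|\Delta\|_*,
\]
and \eqref{key} follows.

\smallskip\noindent(3) Suppose $r_0<r<bm$, so that $j\ge1$. Put $Q=\N(\Delta)+\|\Delta\|_*/\sqrt b$. Lemma~\ref{step} gives $\|\Delta\|_{(r_0)}\le CQ$. Let $T$ be $\Delta$ with its $r_0$ leading singular values removed. Then $q\|T\|_2\le CQ$, and $\N(T)\le CQ$ by~\eqref{upperN}. Lemma~\ref{flat} gives $\sqrt q\|T\|_F\le CQ$. Consequently
\[
\|\Delta\|_{(r)}\le\|\Delta\|_{(r_0)}+\sqrt r\,\|T\|_F\le C\sqrt{r/m}\;Q\le C\sqrt b\,\N(\Delta)+C\sqrt{r/(bm)}\,\|\Delta\|_* .
\]
The factor $(C/b)^j$ in~\eqref{iter} absorbs $\sqrt b$, and \eqref{key} follows.

\smallskip
Now take $\Delta=\Sh-\Cn$, for which $\|\Delta\|_*\le2$. Since $\Cn$ is feasible in~\eqref{sdp},
\[
\N(\Delta)\le\frac2K\sum_k\|Y_k-\E Y_k\|_* .
\]
By independence of the indices and by~\eqref{norms},
\[
\frac1K\sum_k\E\|Y_k-\E Y_k\|_F^2\le\frac1{n^2}\sum_{i,k}\|A_k^Tx_i\|_2^2\|B_k^Tx_i\|_2^2\le\frac{36Kp}{nq}.
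\]
Each $Y_k$ is $q\times q$, so $\E\N(\Delta)\le12\sqrt{Kp/n}$. Substituting in~\eqref{key} proves (b).
\end{proof}

\section{Examples}\label{examples}

The statements in this section follow from Section~\ref{theory}; we report no simulations.

\subsection{Polynomial library sizes}

Let $m=p^{3/4}$. Then $j\le3$, so the floor is determined up to an absolute constant. The table compares it with the earlier guarantee and with the rate for unstructured equations.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
$K$ & earlier bound $b^{-1/2}$ & floor $\Phi$ & unstructured rate $(bm)^{-1/2}$\\
\hline
$C_0p^{1/4}$ & constant & constant & $p^{-3/8}$\\
$p^{1/3}$ & $p^{-1/24}$ & $p^{-1/4}$ & $p^{-5/12}$\\
$p^{2/5}$ & $p^{-3/40}$ & $p^{-7/20}$ & $p^{-9/20}$\\
$p^{1/2}/C_0$ & $p^{-1/8}$ & $p^{-1/2}$ & $p^{-1/2}$\\
\hline
\end{tabular}
\end{center}

The constant floor in the first row coexists with exact low-rank recovery. By Lemma~\ref{step}, every nonzero invisible matrix has $\|\Delta\|_{(r_0)}\le C\|\Delta\|_*/\sqrt b<\frac12\|\Delta\|_*$. This is the null space property~\cite{KKRT}. So nuclear norm minimization recovers every covariance matrix of rank at most $cm$ from the exact sketches $G_k^T\Cn G_k$.

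\subsection{Library size for a given accuracy}

Let $m=p^\mu$, where $0<\mu<1$ and $1/(1-\mu)$ is not an integer. Fix a small $\eps>0$ and let $p\to\infty$. For bounded $b$, we eventually have $j=\lfloor1/(1-\mu)\rfloor$ and $\Phi=b^{-j}$. Hence, up to constants depending on $\mu$, the number of Gaussian matrices necessary and sufficient for a floor of $\eps$ is
\[
K\asymp\frac pm\,\eps^{-1/\lfloor1/(1-\mu)\rfloor}.
\]
The earlier guarantee required about $(p/m)\,\eps^{-2}$ matrices.

\subsection{A bounded number of matrices}

Fix $K$ and the ratio $m/p$ in the range~\eqref{range}, and let $p\to\infty$. Since $b^{-j-1}\le\Phi\le b^{-j}$, the floor is $p^{-\omega}$ with
\[
\omega=\frac{\log b+O(1)}{\log K},
\]
where the $O(1)$ term is bounded by an absolute constant. A fixed number of stored matrices thus gives an error that vanishes polynomially with the dimension. The exponent is far below the unstructured value $1/2$ when $\log b$ is much smaller than $\log K$.

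\section{Conclusions}\label{concl}

This paper quantifies how far the unbiased estimation of~\cite{PA} survives when sensing matrices are stored and reused. For Gaussian libraries, the least bias and the least error at large sample sizes are both given by~\eqref{Phi}, up to a factor $C^{j+1}$.

We have not optimized the sampling term $\sqrt{Kp/n}$. Our constants are also too large to cover the ratio $m/p=0.4$ used in the experiments of~\cite{PA}. For $K>p$, no library has a floor lower than the Gaussian one by more than a constant factor. For $K<p$, we do not know whether a library of correlated matrices can do better.

\end{document}
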